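# Network Inference from Infection Orders Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a network from epidemic cascades that reveal the *order* in which vertices were infected, but no infection times. For connected graphs with $n$ vertices and maximum degree $\Delta$, $\mathrm{poly}(\Delta)\log n$ cascades are known to suffice when the times are observed. Without them, the best bound we know of is $O(n\Delta\log n)$. We show that $\Theta(n\log\Delta/\log n)$ orders are necessary and sufficient for all $3\le\Delta\le n^{1/13}$, so timestamps give an exponential saving on bounded-degree graphs. This separation is caused by a single bit. From $O(\Delta^{12}\log n)$ orders and under any source distribution, our polynomial-time algorithm `RaceInf` returns at most two graphs, one of which is correct. Choosing between them is expensive only if the graph has a clique or a star at the end of a long pendant path.

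## 1 Introduction

The contacts over which a disease or a piece of news spreads are often hidden, while the spread itself leaves a record. *Network inference* is the problem of recovering the contacts from many such records [7]. Its basic statistical question is how many cascades are needed, a quantity that Abrahao et al. [1] call *trace complexity*.

The answer depends on what is recorded. A cascade may reveal (1) the *time* of every infection, (2) only the *order* of the infections, or (3) only the final infected *set*. This paper concerns the second case. Orders are what remains when a log stores sequence numbers rather than times. They are also the natural observation when all transmission rates are multiplied by an unknown common factor that varies over time, such as a daily activity cycle. Such a factor distorts the timestamps but does not change the law of the order.

Abrahao et al. [1] give algorithms for the first two cases. When cascades reach the whole graph, $O(\Delta^9\log^2\Delta\,\log n)$ timed cascades suffice. Their First-Edge algorithm joins the first two vertices of each cascade, so it needs only orders, but it uses $O(n\Delta\log n)$ of them. Their nearly matching lower bound pads a clique with isolated vertices and does not apply to connected graphs of bounded degree. For these graphs, the number of orders needed has remained, to our knowledge, undetermined between $\log n$ and $n\log n$.

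There are two difficulties. First, the probability that a vertex comes next is its infection rate divided by the total rate in the network. The likelihood therefore does not split over vertices, as it does for timed cascades. Second, an order only compares rates. To measure a rate, the learner needs a competing vertex whose rate it already knows, and the available competitors change from one cascade to the next.

We resolve the question in three steps. First, we give an algorithm, `RaceInf`, that narrows the graph down to two candidates from $\mathrm{poly}(\Delta)\log n$ orders. Second, we identify the only structure that can make these candidates hard to separate, which we call a *tassel*. Graphs without one are recovered exactly from $\mathrm{poly}(\Delta)\log n$ orders. Third, we prove upper and lower bounds for the worst case that match up to an absolute constant.

## 2 Cascades under the Susceptible-Infected Model

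Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. We write $N(v)$ for the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $N[K]=\bigcup_{v\in K}N[v]$. Logarithms are natural.

A cascade starts at time $0$ from one *source*, drawn from a distribution $\mu$ on $V$. Let $S_t$ be the infected set at time $t$. Each susceptible vertex $v\notin S_t$ becomes infected at rate
$$\lambda_v(S_t)=|N(v)\cap S_t|$$
and then stays infected. This is the model of [1] with transmission probability one, the setting of their bounded-degree result.

Let $T_v$ be the infection time of $v$, let $S^v$ be the set of vertices infected before $v$, and write $u\prec v$ if $u\in S^v$. A susceptible vertex is *exposed* if its rate is positive. A set is *touched* if it contains an infected vertex.

The *exposer* $\xi(v)$ is the first infected neighbor of $v$, with $\xi(v)=\bot$ if $v$ is the source. We define
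$$q(a,z)=\mathbb P(\xi(z)=a),\qquad d(u,v)=\mathbb P(\xi(u)\ne\xi(v)).$$

## 3 Learning from Orders

This section states the protocol, describes three tests that can be computed from orders, and combines them into an algorithm.

### 3.1 Protocol

The learner knows $V$ and $\Delta$, but not $E$ or $\mu$. It observes the order $\prec$ in each of several independent cascades. We write $\hat{\mathbb E}$ for the average over a batch of orders, and fix
$$\gamma=\frac1{30\Delta},\qquad \delta=\frac{\gamma}{4\Delta^2},\qquad \eta=\frac{\delta}{128\Delta^3}.$$

### 3.2 Three tests

**Exposure test.** For $\alpha\in\mathbb R^V$, let $\alpha(S)=\sum_{x\in S}\alpha_x$. Given distinct vertices $a,z$, vectors $\alpha,\beta\in\mathbb R^V$, and $x,y\in V$, set
$$\Phi_{xy}=\alpha(S^z)\,\mathbf 1\{z\prec a;\ x,y\in S^z\}-\beta(S^a)\,\mathbf 1\{a\prec z;\ x,y\in S^a\}.$$
The linear program $\mathrm{LP}(a,z)$ asks for $\alpha,\beta\ge0$ such that

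- $\|\alpha\|_1\le\Delta$, $\|\beta\|_1\le\Delta$, and $\beta_a=0$;
- $\beta(S^z)\ge1$ in every order of the batch whose source is not $z$;
- $|\hat{\mathbb E}\,\Phi_{xy}|\le\Delta\eta$ for all $x,y\in V$.

Here $\alpha$ and $\beta$ are fractional guesses for $N(a)$ and $N(z)$. The program tries to explain the data without an edge from $a$ to $z$.

The other two tests use a partition of $V$ into *classes* such that all edges between classes are known. Let $K(v)$ be the class of $v$, let $N^\circ(v)=N(v)\setminus K(v)$, and let $o_v(S)=|N^\circ(v)\cap S|$.

**Inner race.** For distinct $u,v,x$ in one class $K$, consider the set $K\cup N^\circ(v)\cup N^\circ(x)$. Let $R(u,v,x)$ be the event that its first three infected vertices are, in this order, a member of $N^\circ(v)\cap N^\circ(x)$, then $u$, then $v$.

**Outer race.** For a class $K$, let $\tau$ be the first time at which both of the following hold:

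- $K$ is touched and contains a susceptible vertex $v$ with $o_v(S_\tau)\ge1$;
- some untouched class contains a vertex $z$ with $o_z(S_\tau)\ge1$.

Choose such $v$ and $z$ with the smallest labels. Let $Y$ be the next vertex to be infected in $K\cup K(z)\cup N^\circ(v)\cup N^\circ(z)$, and put
$$X_K=\frac{\mathbf 1\{Y=v\}}{o_v(S_\tau)},\qquad X'_K=\frac{\mathbf 1\{Y=z\}}{o_z(S_\tau)}.$$
If there is no such time, set $\tau=\infty$ and $X_K=X'_K=0$. Both variables are functions of the order.

### 3.3 The `RaceInf` algorithm

A class is *homogeneous* if it has at least two vertices and is a clique or an independent set. Let $\theta_{uv}=\mathbf 1\{\{u,v\}\in E\}$.

> **Algorithm 1: `RaceInf`**
>
> **Input:** $\Delta$, three batches of $m$ orders, and a fourth batch of $m'$ orders.
>
> 1. *(Batch 1.)* Let $H$ consist of the pairs $\{a,z\}$ for which $\mathrm{LP}(a,z)$ or $\mathrm{LP}(z,a)$ is infeasible.
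> 2. *(Batch 2.)* In each order, let $\hat\xi(v)$ be the first $H$-neighbor of $v$, or $\bot$ if $v$ is the source or has no $H$-neighbor. Link $u$ and $v$ if $\hat\xi(u)\neq\hat\xi(v)$ in at most a $2\gamma$ fraction of the orders. The classes are the connected components of the links. Between classes, use the edges of $H$.
> 3. *(Batch 3.)* For distinct $u,v,x$ in a class, compute $\hat{\mathbb E}[\mathbf 1_{R(u,v,x)}-\mathbf 1_{R(u,x,v)}]$. Estimate $\theta_{uv}-\theta_{ux}$ by its sign if its magnitude exceeds $1/(20\Delta^4)$, and by zero otherwise. If a class has a nonzero estimate, solve for its edges. Mark the other classes of size at least two as homogeneous.
> 4. *(Batch 3.)* Let $K^*$ be the class, if any, that is the last to be touched in more than half of the orders. Declare each homogeneous $K\ne K^*$ a clique if $\hat{\mathbb E}X_K>(1+\frac1{2\Delta})\hat{\mathbb E}X'_K$, and an independent set otherwise. If $K^*$ is homogeneous, keep both options for it. Discard candidates with a degree above $\Delta$.
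> 5. *(Batch 4.)* Return the candidate of larger likelihood.

Given its source, an order has probability
$$\prod_{v\ne\text{source}}\frac{\lambda_v(S^v)}{\sum_{x\notin S^v}\lambda_x(S^v)},$$
so Step 5 does not need $\mu$. The running time is polynomial in $n$, $m$ and $m'$, with an exponent independent of $\Delta$.

### 3.4 Performance metric

The *order complexity* $m^*(n,\Delta)$ is the least number of orders from which some learner recovers $G$ with probability at least $2/3$, for every connected $G$ with $n$ vertices and maximum degree at most $\Delta$. In this definition the source is uniform, as in [1], and the learner has unlimited computation.

## 4 Analysis

Our guarantees depend on the graph through one quantity, which we define first.

### 4.1 Tassels and handles

A set $K$ of at least two vertices is a *tassel* if

- $K$ is a clique or an independent set, and
- exactly one vertex $p_1\notin K$ has neighbors in $K$, and $p_1$ is adjacent to all of $K$.

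As long as $p_i$ has exactly one neighbor outside $K\cup\{p_1,\dots,p_{i-1}\}$, call that neighbor $p_{i+1}$. The resulting path $p_1,\dots,p_\ell$ is the *handle* of $K$, and we write $\ell=\ell(K)$. It is an induced path, and the rest of the graph attaches to it only at $p_\ell$. Define
$$C(G)=\max_{\text{tassels }K}\ \min\Big\{\frac n{\ell(K)},\ (2\Delta)^{\ell(K)+5}\Big\},$$
with $C(G)=0$ if there is no tassel.

To see why tassels matter, suppose that the cascade reaches $K$ after everything else has been infected. Then $K$ appears in uniformly random order, whether it is a clique or an independent set. The two terms in $C(G)$ correspond to two ways of avoiding this. The source can fall in the handle, or the cascade can cross the handle unusually fast.

If $(2\Delta)^{\ell+5}>\sqrt n$, then $6\ell\ge\ell+5>\log n/(4\log\Delta)$. Hence every graph satisfies
$$C(G)\le\max\Big\{\sqrt n,\ \frac{24\,n\log\Delta}{\log n}\Big\}=\frac{24\,n\log\Delta}{\log n}.\tag{1}$$

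### 4.2 Recovery guarantees

Below, $c_0$ is a sufficiently large absolute constant and $m=\lceil c_0\Delta^{12}\log n\rceil$.

**Theorem 1.** *For every $G$ and $\mu$, with probability at least $1-n^{-2}$, Steps 1–4 of `RaceInf` produce at most two candidates, one of which is $G$. If there are two, they differ only in whether one set of at most $\Delta$ vertices with a common neighbor is a clique or an independent set.*

**Theorem 2.** *Assume that $\mu$ is uniform or that $G$ has no tassel. If $m'\ge c_0(\Delta^6+C(G))\log(1/\varepsilon)$, then `RaceInf` returns $G$ with probability at least $1-n^{-2}-\varepsilon$.*

**Theorem 3.** *For all sufficiently large $n$ and all $3\le\Delta\le n^{1/13}$,*
$$m^*(n,\Delta)=\Theta\Big(\frac{n\log\Delta}{\log n}\Big).$$
*The implied constants are absolute, and `RaceInf` attains the upper bound in polynomial time.*

The proofs are in Appendices A, B and C.

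**Dependence on topology.** Table 1 lists some consequences. A tassel creates a cut vertex unless $G$ is complete. If $G$ is known to be triangle-free, the clique candidate in Theorem 1 can be discarded.

| Graphs | Source | Output | Orders |
|---|---|---|---|
| all connected | any | two candidates | $O(\Delta^{12}\log n)$ |
| 2-connected, not complete | any | exact | $O(\Delta^{12}\log n)$ |
| known to be triangle-free | any | exact | $O(\Delta^{12}\log n)$ |
| all handles of length at most $\ell$ | uniform | exact | $O(\Delta^{12}\log n+(2\Delta)^{\ell+5})$ |
| all connected, $\Delta\le n^{1/13}$ | uniform | exact | $\Theta(n\log\Delta/\log n)$ |

*Table 1: Orders needed for constant success probability. First-Edge [1] uses $O(n\Delta\log n)$ with a uniform source.*

**Tightness of Theorem 1.** By Theorem 3, two candidates cannot be replaced by one. The factor $\log n$ is also necessary. Attach $\Theta(n)$ pendant vertices to distinct vertices of a path. Give each pendant vertex two new neighbors, joined to each other or not according to a fair bit, and start all cascades on the path. Even a timed cascade depends on a bit only through the gap between the two corresponding infections. These gaps are independent exponentials of rate $1$ or $2$, and the two laws share mass $3/4$. After at most $\log n$ cascades, each bit is therefore erased independently with probability at least $n^{-0.3}$. Any list of two graphs then contains $G$ with probability $o(1)$.

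**Scope.** We have not optimized the exponent $12$, and we do not determine $m^*$ for $\Delta>n^{1/13}$. The proofs use that all edges transmit at the same rate.

### 4.3 Proof sketch

While $a$ and $z$ are both susceptible, their chances of coming next are in the ratio $\lambda_a:\lambda_z$, whatever happens elsewhere. The moment constraints of $\mathrm{LP}(a,z)$ therefore force $\alpha(S)\lambda_z(S)\approx\beta(S)\lambda_a(S)$ in mean square. In particular, $\beta(S)$ is small just before $a$ exposes $z$. Sometimes $z$ follows almost at once, and then $\beta(S^z)\ge1$ fails because $\beta_a=0$. So Step 1 finds every edge along which exposure is frequent.

If neither endpoint of an edge often exposes the other, the two almost always have the same exposer. All missing edges thus lie inside classes of at most $\Delta$ vertices. Inner races determine each class up to one bit.

An exposed vertex of an untouched class has a known rate and can serve as a clock. When a class $K$ is exposed, any remaining untouched territory is within distance three of the infected set. Hence a clock can be started while $K$ is partly infected, unless $K$ is usually the last class to be touched. At most one class has this property.

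For that class, any exposed vertex outside it is a clock, because the rest of the graph is now known. Such clocks are rare only for a tassel with a long handle. The lower bound attaches such a tassel to a graph that is infected very quickly.

## 5 Related Work

The closest work is that of Abrahao et al. [1], whose model, adapted from [7], we use. Their algorithms for trees and bounded-degree graphs rely on timestamps. For orders, they give First-Edge and show that $\Omega(n^2/\log^2n)$ orders are needed to distinguish a complete graph from one with an edge removed. In the range of Theorem 3, we improve on First-Edge by a factor of $\Delta\log^2n/\log\Delta$ and show that no further improvement is possible. Other bounds that are logarithmic in $n$ use infection times, together with correlation decay [11], incoherence [6], or restricted eigenvalue conditions [12].

**Other observation models.** Amin et al. [2] and Gripon and Rabbat [8] learn from unordered infected sets, which carry no information when every cascade reaches every vertex. Hoffmann and Caramanis [9] treat noisy infection times. Mossel and Sridhar [10] find high-degree vertices from a few timed cascades. A recent preprint [14] gives a non-identifiability result for ordered infection times. In our setting, with labeled vertices and a uniform source, First-Edge already implies identifiability, and the question is quantitative.

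**Techniques.** Comparing competing events to cancel an unknown common clock is the idea behind Cox's partial likelihood [5]. Combining an $\ell_1$ bound with sup-norm moment constraints follows the Dantzig selector [4]. Our lower bound uses Le Cam's two-point method.

## References

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. *KDD*, 2013. arXiv:1308.2954.

[2] K. Amin, H. Heidari, and M. Kearns. Learning from contagion (without timestamps). *ICML*, 2014.

[3] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[4] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 2007.

[5] D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society B*, 1972.

[6] H. Daneshmand, M. Gomez-Rodriguez, L. Song, and B. Schölkopf. Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. *ICML*, 2014.

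[7] M. Gomez-Rodriguez, J. Leskovec, and A. Krause. Inferring networks of diffusion and influence. *KDD*, 2010.

[8] V. Gripon and M. Rabbat. Reconstructing a graph from path traces. *ISIT*, 2013.

[9] J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. *SIGMETRICS*, 2019.

[10] E. Mossel and A. Sridhar. Finding super-spreaders in network cascades. arXiv:2403.03205, 2024.

[11] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.

[12] J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: a sparse recovery framework. *ICML*, 2015.

[13] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[14] Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.

# Appendix

## A Proof of Theorem 1

The analysis uses continuous time, although the learner never observes it. Let $(\mathcal F_t)$ be the filtration of a cascade. We use the compensation formula for Markov jump processes [3]. For stopping times $\tau\le\sigma\le\max_xT_x$, a vertex $v$, and a function $f$ on vertex sets,
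$$\mathbb E\big[f(S^v)\mathbf 1\{\tau<T_v\le\sigma\}\mid\mathcal F_\tau\big]=\mathbb E\Big[\int_\tau^\sigma f(S_t)\lambda_v(S_t)\mathbf 1\{v\notin S_t\}\,dt\ \Big|\ \mathcal F_\tau\Big].\tag{2}$$

### A.1 Main argument

We state five lemmas and prove them in Sections A.2–A.6. The first is used throughout.

**Lemma 1 (races).** *Let $\tau$ be a stopping time and let $W\subseteq V\setminus S_\tau$ be nonempty and $\mathcal F_\tau$-measurable. Let $Y$ be the first vertex of $W$ to be infected, and let $\kappa=\mathbb E[T_Y-\tau\mid\mathcal F_\tau]$. Then $\kappa\ge1/(\Delta|W|)$, and every $v\in W$ satisfies*
$$\mathbb P(Y=v\mid\mathcal F_\tau)\ge\lambda_v(S_\tau)\,\kappa,$$
*with equality if $N(v)\subseteq S_\tau\cup W$.*

We say that $Y$ *wins the race on* $W$. In particular, each exposed vertex wins with probability at least $1/(\Delta|W|)$.

**Lemma 2.** *With probability at least $1-n^{-2}/4$, we have $H\subseteq E$, and $H$ contains every edge $\{a,z\}$ with $q(a,z)\ge\delta$.*

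For a set $K$ with $|K|\ge2$, let $\mathcal C_K$ be the event that all its vertices have the same exposer. Equivalently, the first infected vertex of $N[K]$ lies outside $K$ and is adjacent to all of $K$. Let $\tau_K$ be the first infection time in $N[K]$, so that $\mathcal C_K\in\mathcal F_{\tau_K}$.

**Lemma 3.** *Fix $H$ as in Lemma 2. With probability at least $1-n^{-2}/4$, every edge between classes belongs to $H$, every class has at most $\Delta$ vertices, and $\mathbb P(\mathcal C_K)\ge0.9$ for every class with $|K|\ge2$.*

From now on, fix a partition with these properties. It is independent of Batch 3. The sets $N^\circ(v)$ used by the algorithm are correct, and every class of size at least two has a common neighbor.

**Lemma 4.** *For distinct $u,v,x$ in a class, there is $\bar\kappa\ge1/(10\Delta^4)$ such that*
$$\mathbb P(R(u,v,x))-\mathbb P(R(u,x,v))=(\theta_{uv}-\theta_{ux})\,\bar\kappa.$$

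**Lemma 5.** *Let $K$ be a homogeneous class that is the last to be touched with probability at most $2/3$. Then $\mathbb EX'_K\ge1/(160\Delta^6)$. If $K$ is an independent set, then $\mathbb EX_K=\mathbb EX'_K$. If $K$ is a clique, then $\mathbb EX_K\ge(1+1/\Delta)\,\mathbb EX'_K$.*

By Hoeffding's inequality and a union bound, the following hold with probability at least $1-n^{-2}/4$:

- all frequencies in Step 3 are within $1/(50\Delta^4)$ of their means;
- a class that is touched last with probability above $2/3$, if there is one, is chosen as $K^*$.

By Lemma 4, Step 3 then finds all differences $\theta_{uv}-\theta_{ux}$. Any two pairs in a class are connected by a chain of overlapping pairs, so the differences determine $\theta$ on the class up to an additive constant. Since $\theta$ is binary, it is determined unless all differences vanish, and in that case the class is homogeneous.

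The average of $m$ independent $[0,1]$-valued variables with mean $\nu$ has relative error above $\epsilon\le1$ with probability at most $2\exp(-m\epsilon^2\nu/3)$. Take $\epsilon=1/(10\Delta)$. By Lemma 5, with probability at least $1-n^{-2}/4$, the averages of $X_K$ and $X'_K$ have relative error at most $\epsilon$ for all classes covered by that lemma. Since
$$\frac{1+\epsilon}{1-\epsilon}<1+\frac1{2\Delta}<\Big(1+\frac1\Delta\Big)\frac{1-\epsilon}{1+\epsilon},$$
Step 4 classifies every homogeneous $K\ne K^*$ correctly. Adding the four failure probabilities proves Theorem 1. ∎

### A.2 Proof of Lemma 1

By (2),
$$\mathbb P(Y=v\mid\mathcal F_\tau)=\mathbb E\Big[\int_\tau^{T_Y}\lambda_v(S_t)\,dt\ \Big|\ \mathcal F_\tau\Big].$$
Summing over $v\in W$ and using $\lambda_v\le\Delta$ gives $1\le\Delta|W|\kappa$. The rate $\lambda_v(S_t)$ is nondecreasing in $t$. If $N(v)\subseteq S_\tau\cup W$, it is constant on $[\tau,T_Y)$. ∎

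### A.3 Proof of Lemma 2

Note that $\eta^{-2}=O(\Delta^{12})$. For large $c_0$, the following two statements hold with probability at least $1-n^{-2}/4$.

(a) For all $x,y,w,z,a\in V$, the frequency of $\{z\prec a;\ x,y,w\in S^z\}$ is within $\eta/2$ of its probability.

(b) For all $z$ and all $\beta\ge0$ with $\|\beta\|_1\le\Delta$, the loss
$$L_{z,\beta}=\mathbf 1\{z\text{ is not the source}\}\,(1-\beta(S^z))_+$$
satisfies $\mathbb EL_{z,\beta}\le\hat{\mathbb E}L_{z,\beta}+\Delta\eta$.

Statement (a) is Hoeffding's inequality with a union bound over $n^5$ events. For (b), the loss takes values in $[0,1]$ and is $1$-Lipschitz in a linear function of a binary vector. The Rademacher bound for $\ell_1$-bounded linear classes [13, Theorem 26.5 and Lemmas 26.9, 26.11] shows that, for fixed $z$ and with probability at least $1-\epsilon$,
$$\sup_\beta\,(\mathbb E-\hat{\mathbb E})L_{z,\beta}\le2\Delta\sqrt{2\log(2n)/m}+\sqrt{2\log(2/\epsilon)/m}.$$
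A union bound over $z$ gives (b).

Fix $a\ne z$ and let $T=\min(T_a,T_z)$. For $\alpha,\beta\ge0$ of $\ell_1$-norm at most $\Delta$, statement (a) gives
$$|\hat{\mathbb E}\Phi_{xy}-\mathbb E\Phi_{xy}|\le\Delta\eta.\tag{3}$$
Put $\psi(S)=\alpha(S)\lambda_z(S)-\beta(S)\lambda_a(S)$. If $a$ or $z$ is the source, then $\Phi_{xy}=0$ and $T=0$. Therefore (2) gives
$$\mathbb E\Phi_{xy}=\mathbb E\int_0^T\mathbf 1\{x,y\in S_t\}\,\psi(S_t)\,dt.\tag{4}$$

*Non-edges are rejected.* Suppose $\{a,z\}\notin E$, and let $\alpha,\beta$ be the indicator vectors of $N(a)$ and $N(z)$. Then $\beta_a=0$, and $\beta(S^z)\ge1$ unless $z$ is the source. Also $\psi\equiv0$, so (3) and (4) give the moment constraints. Thus $\mathrm{LP}(a,z)$ is feasible. By symmetry, so is $\mathrm{LP}(z,a)$.

*Frequently exposing edges are accepted.* Suppose that $q(a,z)\ge\delta$ and, for contradiction, that $(\alpha,\beta)$ is feasible for $\mathrm{LP}(a,z)$. By (3), $|\mathbb E\Phi_{xy}|\le2\Delta\eta$. Expand
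$$\psi(S)=\sum_{x,y}c_{xy}\mathbf 1\{x,y\in S\},\qquad c_{xy}=\alpha_x\mathbf 1\{y\in N(z)\}-\beta_x\mathbf 1\{y\in N(a)\}.$$
Since $\sum_{x,y}|c_{xy}|\le2\Delta^2$, equation (4) yields
$$\mathbb E\int_0^T\psi(S_t)^2\,dt=\sum_{x,y}c_{xy}\,\mathbb E\Phi_{xy}\le4\Delta^3\eta.$$

If $\xi(z)=a$, then $T_a=T$ and $\lambda_z(S^a)=0$. Whenever $\lambda_z(S)=0$, we have $\psi(S)^2=\beta(S)^2\lambda_a(S)^2\ge\beta(S)^2\lambda_a(S)$, because rates are integers. Also $\beta(S^a)=0$ if $a$ is the source. Hence (2) gives
$$\mathbb E\big[\beta(S^a)^2\,\mathbf 1\{\xi(z)=a\}\big]\le\mathbb E\int_0^T\beta(S_t)^2\,\mathbf 1\{\lambda_z(S_t)=0\}\,\lambda_a(S_t)\,dt\le4\Delta^3\eta.$$
By Markov's inequality, the event $\mathcal A=\{\xi(z)=a,\ \beta(S^a)\le1/4\}$ has probability at least $\delta-64\Delta^3\eta=\delta/2$.

The event $\mathcal A$ belongs to $\mathcal F_{T_a}$. On it, $z$ is exposed at time $T_a$, and $\beta(S_{T_a})\le1/4$ because $\beta_a=0$. Let $\sigma$ be the first later time at which $z$ is infected or $\beta(S_t)>1/2$. Conditionally on $\mathcal F_{T_a}$, let $\kappa$ be the mean of $\sigma-T_a$, and let $p$ be the probability that $\sigma=T_z$.

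By (2), $p\ge\kappa$, and the expected increase of $\beta(S_t)$ over $(T_a,\sigma]$ is at most $\Delta^2\kappa$. When $\sigma\neq T_z$, this increase exceeds $1/4$. So $1-p\le4\Delta^2\kappa\le4\Delta^2p$, which gives $p\ge1/(5\Delta^2)$.

When $\sigma=T_z$, we have $\beta(S^z)\le1/2$. Consequently,
$$\mathbb EL_{z,\beta}\ge\frac\delta2\cdot\frac1{5\Delta^2}\cdot\frac12=\frac{\delta}{20\Delta^2}>\Delta\eta.$$
Feasibility gives $\hat{\mathbb E}L_{z,\beta}=0$, which contradicts (b). ∎

### A.4 Proof of Lemma 3

We first show that every edge $\{u,v\}$ satisfies
$$d(u,v)\le2\Delta^2\big(q(u,v)+q(v,u)\big).\tag{5}$$
Stop at the first infection in $N[u]\cup N[v]$, and call the infected vertex $w$. There are three cases.

- If $w\in\{u,v\}$, then $w$ is the source and exposes the other endpoint.
- If $w$ is a common neighbor of $u$ and $v$, then $\xi(u)=\xi(v)$.
- Otherwise, say $w\in N(u)\setminus N[v]$. Then $u$ is exposed and all of $N[v]$ is susceptible. With probability at least $1/(\Delta(\Delta+1))\ge1/(2\Delta^2)$, the vertex $u$ wins the race on $N[v]$, and then $\xi(v)=u$.

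The first and third cases together have probability at least $d(u,v)$. This proves (5). In particular, every edge outside $H$ has $d(u,v)<4\Delta^2\delta=\gamma$.

Since $H\subseteq E$, we have $\hat\xi(v)=\xi(v)$ unless $v$ is exposed along an edge outside $H$. That event has probability at most $\Delta\delta$. So $\mathbb P(\hat\xi(u)\ne\hat\xi(v))$ is within $2\Delta\delta\le\gamma/2$ of $d(u,v)$. By Hoeffding's inequality, with probability at least $1-n^{-2}/4$, every frequency in Step 2 is within $\gamma$ of the corresponding $d(u,v)$.

On this event, the endpoints of every edge outside $H$ are linked, which proves the first claim. Moreover, linked pairs satisfy $d(u,v)\le3\gamma$.

Let $K$ be connected by links, with $2\le|K|\le\Delta+1$. A union bound over a spanning tree gives $\mathbb P(\mathcal C_K)\ge1-3\gamma\Delta=0.9$. Hence $K$ has a common neighbor, and so $|K|\le\Delta$. A class with more than $\Delta$ vertices would contain a link-connected set of exactly $\Delta+1$ vertices, which we have just excluded. ∎

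### A.5 Proof of Lemma 4

Let $K$ be the class and let $W=K\cup N^\circ(v)\cup N^\circ(x)$, so that $|W|\le3\Delta$. Let $\mathcal A$ be the event that the first infected vertex of $W$ lies in $N^\circ(v)\cap N^\circ(x)$ and the second is $u$.

On $\mathcal C_K$, the common exposer is the first vertex of $W$, and it exposes $u$. Lemma 1 gives $\mathbb P(\mathcal A)\ge0.9/(3\Delta^2)$.

The set $W$ contains $N(v)\cup N(x)$. On $\mathcal A$, the rates of $v$ and $x$ at time $T_u$ are therefore $1+\theta_{uv}$ and $1+\theta_{ux}$. Apply the equality case of Lemma 1 to $W\setminus S_{T_u}$ and set $\bar\kappa=\mathbb E[\kappa\mathbf 1_{\mathcal A}]$. Then
$$\mathbb P(R(u,v,x))=(1+\theta_{uv})\bar\kappa,\qquad\mathbb P(R(u,x,v))=(1+\theta_{ux})\bar\kappa,$$
and $\bar\kappa\ge\mathbb P(\mathcal A)/(3\Delta^2)\ge1/(10\Delta^4)$. ∎

### A.6 Proof of Lemma 5

Let $b=1$ if $K$ is a clique and $b=0$ otherwise. At the start $\tau$ of the outer race,
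$$\lambda_z(S_\tau)=o_z(S_\tau),\qquad\lambda_v(S_\tau)=o_v(S_\tau)+b\,|K\cap S_\tau|.$$
The race involves at most $4\Delta$ vertices, including all susceptible neighbors of $v$ and $z$. By Lemma 1,
$$\mathbb EX'_K=\mathbb E[\kappa;\ \tau<\infty]\ge\frac{\mathbb P(\tau<\infty)}{4\Delta^2},\qquad \mathbb EX_K=\mathbb E\Big[\Big(1+\frac{b\,|K\cap S_\tau|}{o_v(S_\tau)}\Big)\kappa;\ \tau<\infty\Big].$$
Since $|K\cap S_\tau|\ge1$ and $o_v\le\Delta$, it remains to prove that $\mathbb P(\tau<\infty)\ge1/(40\Delta^4)$.

Let $S=S_{\tau_K}$, and let $Q$ be the union of the classes other than $K$ that do not meet $S$. If $\mathcal C_K$ holds and $K$ is not touched last, then $Q\neq\emptyset$. So the event $\mathcal C_K\cap\{Q\ne\emptyset\}\in\mathcal F_{\tau_K}$ has probability at least $0.9-2/3>1/5$. Condition on a history in this event.

Every vertex outside $Q$ is within distance two of $S$. Indeed, the vertices of $K$ are at distance one, and every touched class is either a single infected vertex or has a common neighbor. Since $G$ is connected, a shortest path from $S$ to $Q$ has at most two interior vertices. Only the first of them can lie in $K$. As $|K|\ge2$, we can choose $v_0\in K$ off this path.

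Race each interior vertex in turn against $v_0$, skipping it if it is already infected. By Lemma 1, all interior vertices are infected before $v_0$ with probability at least $1/(2\Delta)^2$.

Let $\tau'$ be the first time from $\tau_K$ on at which some $z_0\in Q$ has an infected neighbor. No vertex of $Q$ is infected at time $\tau'$. By the previous paragraph, $v_0\notin S_{\tau'}$ with probability at least $1/(4\Delta^2)$. Suppose this holds, and recall that $o_{v_0}\ge1$ because of $\mathcal C_K$.

If $K$ is touched at time $\tau'$, then $v_0$ and $z_0$ meet the conditions of the outer race, so $\tau\le\tau'$. Otherwise, a fixed vertex of $K\setminus\{v_0\}$ wins the race on $K\cup K(z_0)$ with probability at least $1/(2\Delta^2)$, and the conditions hold at that moment. Altogether,
$$\mathbb P(\tau<\infty)\ge\frac15\cdot\frac1{4\Delta^2}\cdot\frac1{2\Delta^2}=\frac1{40\Delta^4}.\qquad∎$$

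## B Proof of Theorem 2

Condition on the successful event of Appendix A, and suppose that two candidates remain. Write $K=K^*$ and $k=|K|$. Let $G_0$ be the candidate in which $K$ is independent and $G_1$ the one in which it is a clique. Both have maximum degree at most $\Delta$. Both are connected, because one of them is $G$ and $K$ has a common neighbor.

Let $P_0,P_1$ be their laws on orders, and define
$$h=1-\sum_\pi\sqrt{P_0(\pi)P_1(\pi)}=\frac12\sum_\pi\Big(\sqrt{P_0(\pi)}-\sqrt{P_1(\pi)}\Big)^2.$$
By Markov's inequality applied to the square root of the likelihood ratio, Step 5 errs with probability at most $(1-h)^{m'}$. Theorem 2 therefore follows from the next lemma.

**Lemma 6.** *If $K$ is not a tassel, then $h\ge1/(54\Delta^6)$. If $K$ is a tassel with handle length $\ell$ and $\mu$ is uniform, then*
$$h\ge\max\Big\{\frac{\ell}{1296\,n},\ \frac{(2\Delta)^{-\ell-5}}3\Big\}.$$

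**Proof.** We use two standard facts: $h$ does not increase when a function is applied to the observation, and $h\ge\mathrm{TV}^2/2$, where $\mathrm{TV}$ is the total variation distance.

Let $\tau$ now denote the first infection time in $K$. The two cascades have the same law up to and including $\tau$. Let $\rho$ be the probability that some vertex outside $K$ is exposed at time $\tau$. We claim that
$$h\ge\frac{\rho}{24\Delta^4}.\tag{6}$$

The prefix of the order up to $\tau$ has the same law under both graphs, so $h$ is the average over prefixes of the same quantity for the conditional laws. Fix a prefix in which some $z\notin K$ is exposed, and a susceptible $v\in K$. Put $o=o_v(S_\tau)\le\Delta-1$.

Consider the race on the susceptible part of $N[v]\cup N[z]$, with neighborhoods taken in $G_1$. This set has at most $3\Delta$ vertices. By Lemma 1, under $G_b$ the vertex $v$ wins with probability $(o+b)\kappa_b$, and $z$ wins with probability $\lambda_z\kappa_b$. Here $\kappa_b\ge1/(3\Delta^2)$, and $\lambda_z\ge1$ does not depend on $b$. Set
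$$x=\sqrt{(o+1)\kappa_1}-\sqrt{o\kappa_0},\qquad y=\sqrt{\kappa_0}-\sqrt{\kappa_1}.$$
The conditional value of $h$ is at least $(x^2+y^2)/2$. Since $x+\sqrt o\,y=(\sqrt{o+1}-\sqrt o)\sqrt{\kappa_1}$, the Cauchy–Schwarz inequality gives
$$x^2+y^2\ge\frac{(\sqrt{o+1}-\sqrt o)^2\,\kappa_1}{o+1}\ge\frac{\kappa_1}{4(o+1)^2}\ge\frac1{12\Delta^4}.$$
This proves (6).

*Not a tassel.* In this case at least two vertices outside $K$ have neighbors in $K$. On $\mathcal C_K$, only one of them is infected at time $\tau_K$. Choose another, $z$, and a neighbor $u\in K$ of $z$. The vertex $u$ is exposed and wins the race on $K\cup\{z\}$ with probability at least $1/(2\Delta^2)$. If it wins, $z$ is exposed at time $\tau$. Thus $\rho\ge0.45/\Delta^2$, and (6) gives the first claim.

*Tassel, nearby source.* Since the source is part of the order, $h$ is the average over sources of its conditional values.

If the source is in $K$, the second vertex lies in $K$ with probability $0$ under $G_0$ and $(k-1)/k\ge1/2$ under $G_1$.

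Now let the source be $p_i$ with $i\le\ell/2$. The infection needs $i$ steps of rate at least one to touch $K$. Independently, it needs $\ell-i\ge i$ steps of rate one to reach $p_\ell$. So with probability at least $1/2$, it touches $K$ first. At that moment exactly one vertex outside $K$ is exposed, and its rate is one.

Consider the event that all of $K$ is infected before that vertex. With $j$ vertices of $K$ infected, the total rate in $K$ is $k-j$ under $G_0$ and $(k-j)(j+1)\ge k$ under $G_1$. The conditional probabilities of the event are therefore
$$\prod_{j=1}^{k-1}\frac{k-j}{k-j+1}=\frac1k\qquad\text{and at least}\qquad\Big(\frac k{k+1}\Big)^{k-1}.$$
They differ by at least $1/9$. This can be checked directly for $k=2,3$, and for $k\ge4$ it follows from $1/e-1/4>1/9$.

Hence at least $k+\lfloor\ell/2\rfloor\ge(k+\ell)/2$ sources have conditional total variation distance at least $1/18$. It follows that
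$$h\ge\frac{k+\ell}{1296\,n}.\tag{7}$$
This is the first bound for tassels. If $k+\ell>n/2$, it also implies the second, because $(2\Delta)^{\ell+5}\ge6^6$.

*Tassel, fast crossing.* Suppose that $k+\ell\le n/2$. By connectivity and the maximality of the handle, $p_\ell$ has at least two neighbors outside the tassel and its handle. With probability at least $1/2$, the source is also outside them. When the first of these neighbors is infected, another one, $z$, is still susceptible.

Race $p_\ell,p_{\ell-1},\dots,p_1$, and finally a fixed vertex of $K$, in turn against $z$. All $\ell+1$ races are won with probability at least $(2\Delta)^{-\ell-1}$, and then $z$ is exposed at time $\tau$. So $\rho\ge(2\Delta)^{-\ell-1}/2$, and (6) gives $h\ge(2\Delta)^{-\ell-5}/3$. ∎

## C Proof of Theorem 3

### C.1 Upper bound

Apply Theorem 2 with $\varepsilon=1/4$, and bound $C(G)$ by (1). The total number of orders is
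$$O\Big(\Delta^{12}\log n+\frac{n\log\Delta}{\log n}\Big).$$
For $\Delta\le n^{1/13}$, the second term dominates.

### C.2 Lower bound

**Construction.** Let
$$r=\max\{1,\lfloor\sqrt\Delta/2\rfloor\}\ge\sqrt\Delta/4,\qquad\ell=\lceil160\log n/\log\Delta\rceil.$$
We first build a *core* on $n'=n-\ell-2$ vertices. Split them into $\lfloor n'/r^2\rfloor$ groups of size $r^2$ or $r^2+1$, which is possible for large $n$. When $r=1$, all groups are singletons. In each group, fix $r$ disjoint *cells* of $r$ vertices each. Place the groups at the nodes of a binary tree of height at most $\log_2n$, and join adjacent groups by complete bipartite graphs.

Attach a path $p_\ell,\dots,p_1$ by joining $p_\ell$ to one vertex of the root group. Join $p_1$ to two new vertices $u$ and $v$. Call this graph $G_0$, and let $G_1=G_0+\{u,v\}$.

Both graphs are connected. Their maximum degree is $3$ if $r=1$, and at most $3(r^2+1)\le4r^2\le\Delta$ if $r\ge2$.

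**The core is infected quickly.** Let the source be in the core. Once a group is touched, each untouched cell of an adjacent group is touched at rate at least $r$. Every cell can be reached from the source in $D\le2\log_2n$ such steps, where a cell of the source's own group takes two steps.

By the strong Markov property, the time to touch a given cell is stochastically dominated by a sum $\Gamma$ of $D$ independent exponentials of rate $r$. Since $\mathbb Ee^{r\Gamma/2}=2^D\le n^2$, we have $\mathbb P(\Gamma>8\log n/r)\le n^{-2}$. So all cells are touched by time $8\log n/r$, except with probability $1/n$.

After that, every susceptible core vertex has rate at least $r$. Another union bound shows that, except with total probability $2/n$, the whole core is infected by time
$$t_0=\frac{10\log n}r\le\frac{40\log n}{\sqrt\Delta}.$$

**The handle is crossed slowly.** For a source in the core, $T_{p_1}$ is at least a sum of $\ell$ independent exponentials of rate one. Using $\log\Delta\le(4/e)\Delta^{1/4}$,
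$$\mathbb P(T_{p_1}\le t_0)\le\frac{t_0^\ell}{\ell!}\le\Big(\frac{e\,t_0}\ell\Big)^\ell\le\Big(\frac{e\log\Delta}{4\sqrt\Delta}\Big)^\ell\le\Delta^{-\ell/4}\le\frac1n.$$

**Coupling.** For a source in the core, run the cascades on $G_0$ and $G_1$ identically until $T_{p_1}$. Except with probability $3/n$, only $u$ and $v$ are then susceptible. By symmetry they follow in uniformly random order in both graphs, so the two orders can be made equal.

The source lies outside the core with probability $(\ell+2)/n$. Hence the two laws on orders are within total variation distance $(\ell+5)/n$, and the laws of $M$ independent orders are within $M(\ell+5)/n$. A learner that succeeds with probability $2/3$ on both graphs needs this distance to be at least $1/3$. Therefore
$$m^*(n,\Delta)\ge\frac n{3(\ell+5)}=\Omega\Big(\frac{n\log\Delta}{\log n}\Big).\qquad∎$$
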